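\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\m}{\mathfrak m}

\title{Estimating rough diffusivity and volatility functions of an SPDE\\ from observations on a space-time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusivity and the volatility of a one-dimensional stochastic heat equation are treated as unknown functions of space with H\"older smoothness $\beta>0$. They are estimated from the values of one solution at $M$ locations and $N$ times in a fixed domain. For $\beta\ge1$ the minimax mean squared error is shown to be of order $(M^3\wedge N^{3/2})^{-2\beta/(2\beta+1)}$. Below $\beta=1$ the rate stops deteriorating: on a sufficiently fine spatial grid, the pointwise minimax risk for the logarithm of either coefficient is asymptotic to $\frac2\pi(\frac1\beta-1)\frac{\log N}{N}$, however small $\beta$ is. The efficient estimator is asymptotically normal. It rests on a new statistic, a realized covariation of distinct spatial increments weighted by the Poisson kernel, which separates the two coefficients on scales far below the distance that heat travels between two observation times.
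\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60H15, 62G05; secondary 62G20, 62M30.\\
\emph{Keywords:} Exact minimax constant, infill asymptotics, nonparametric estimation, realized covariation, stochastic partial differential equations.

\section{Introduction}

A stochastic partial differential equation (SPDE) has two kinds of coefficients, those of the deterministic dynamics and those of the random forcing. In a heterogeneous medium both vary in space, and usually neither is known. The basic example is the stochastic heat equation
\begin{equation}\label{eq:spde}
dX_t(x)=\frac{\partial}{\partial x}\Big(\vt(x)\frac{\partial}{\partial x}X_t(x)\Big)dt+\sigma(x)\,dW_t(x),\qquad X_t(0)=X_t(1)=0,
\end{equation}
driven by space-time white noise. We observe its stationary solution at the points $(t_i,y_k)=(i/N,k/M)$, $0\le i\le N$, $0<k<M$, and want to recover the diffusivity $\vt$ and the volatility $\sigma^2$.

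For constant coefficients, the spectral approach of Huebner and Rozovskii \cite{HR} has been complemented by a theory for grid observations, starting with Cialenco and Huang \cite{CH}, Bibinger and Trabs \cite{BT} and Chong \cite{Ch}. The last two papers also allow a varying volatility. Hildebrandt and Trabs \cite{HT} identified the obstacle to estimating both parameters at once: a single time series only reveals $\sigma^2/\sqrt\vt$, and a single snapshot only reveals $\sigma^2/\vt$. They showed that, up to a logarithm, the effective sample size for the pair is $M^3\wedge N^{3/2}$ rather than $MN$. In \cite{HT2} they added an unknown reaction function, keeping $\vt$ and $\sigma^2$ constant.

A diffusivity that depends on space has been studied under other observation schemes. Altmeyer and Rei\ss\ \cite{AR} use local averages recorded continuously in time, and Rei\ss, Strauch and Trottner \cite{RST} locate a jump of $\vt$ from such data. Pasemann and Rei\ss\ \cite{PR} observe the whole field under noise. They obtain optimal rates for smoothness at least one and point out that different tools are needed below that value. To our knowledge, minimax rates for the function $\vt$ from point observations were not known, for any smoothness.

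\smallskip
Suppose that $\theta=(\vt,\sigma^2)$ ranges over a H\"older ball $\Theta_\beta$, fix $b\in(0,1/2)$, and let
\[
\mathcal R_{M,N}:=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_\beta}\ \sup_{x\in[b,1-b]}\E_\theta|\hat\theta(x)-\theta(x)|^2 .
\]
Theorems \ref{thm:smooth}, \ref{thm:rough} and \ref{thm:lower} together give the following as $M,N\to\infty$.
\begin{enumerate}[(i)]
\item If $\beta\ge1$, then $\mathcal R_{M,N}\asymp(M^3\wedge N^{3/2})^{-2\beta/(2\beta+1)}$, whatever the relation between $M$ and $N$.
\item If $0<\beta<1$ and $M\ge N^{1/2+\eps}$ for some $\eps>0$, then
\[
\mathcal R_{M,N}\asymp M^{-2\beta}+\frac{\log N}{N}.
\]
For smaller $M$ the upper bound remains valid and is sharp up to a factor $(\log M)^{2\beta}$.
\item If $0<\beta<1$ and $M^{-2\beta}=o(\log N/N)$, then the minimax mean squared error for $\log\vt(x)$, and also for $\log\sigma^2(x)$, is asymptotic to
\begin{equation}\label{eq:vN}
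v_N:=\frac2\pi\Big(\frac1\beta-1\Big)\frac{\log N}{N}.
\end{equation}
It is attained by an asymptotically normal estimator.
\end{enumerate}
Statement (i) is the classical nonparametric rate for the sample size found in \cite{HT}. Statements (ii) and (iii) are of a different nature. For large $M$, extrapolating (i) would predict the risk $N^{-3\beta/(2\beta+1)}$, which is arbitrarily slow for small $\beta$. One might expect worse, because heat travels a distance $N^{-1/2}$ between two observation times, and freezing the coefficients on that scale gives a squared bias of order $N^{-\beta}$. In fact the smoothness only affects the constant.

The reason is that a snapshot contains more than its quadratic variation. If $\sigma$ is not constant, the process is irreversible and distinct spatial increments are correlated, much like the fluctuations in the non-equilibrium steady states studied by Spohn \cite{Sp}. To first order, their covariance is the vertical derivative of the harmonic extension of $\sigma^2$, and the variations of $\vt$ do not enter. This allows us to compare the averages of $\sigma^2$ on two consecutive dyadic scales with a variance of order $1/N$, no matter how small the scales are. There are about $\log N$ such comparisons to make. The nonlinear effect of the rough coefficients is removed by a one-step correction of a minimum distance estimator. We do not address the computation of the latter.

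Section \ref{sec:prop} describes the covariance structure of the solution. The realized variations are introduced in Section \ref{sec:var} and turned into estimators in Section \ref{sec:est}. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:proofs} the proofs. Bounds on Green functions are proved in the appendix.

\section{Properties of the solution process}\label{sec:prop}

We fix $\beta>0$, $L>1$ and $b\in(0,1/2)$, and put $\J=[b/2,1-b/2]$. The constants $c,C$ and those implied by $\lesssim$, $\asymp$, $O$ and $o$ depend only on these numbers, unless stated otherwise. Let $\U_0$ be the set of measurable $\theta=(\vt,\sigma^2)\colon\R\to[1/L,L]^2$. The class $\Theta_\beta\subset\U_0$ consists of the pairs whose components have $C^\beta[0,1]$-norm at most $L$, continued by their boundary values outside $[0,1]$. For integer $\beta$, the derivative of order $\beta-1$ is only required to be Lipschitz. We abbreviate
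\[
\rho:=\sigma^2/\vt,\qquad\alpha:=\sigma^2/\sqrt\vt .
\]

For an open interval $I$ let $A=\partial_x\vt\partial_x$ with Dirichlet conditions, and let $R_z$ be the kernel of $(z-A)^{-1}$. Define
\[
F_\omega(y,y'):=\int_IR_{\ii\omega}(y,u)R_{-\ii\omega}(y',u)\sigma^2(u)\,du,\qquad f_\omega:=\partial_y\partial_{y'}F_\omega .
\]
For $I=(0,1)$ the stationary solution of \eqref{eq:spde} is the centered Gaussian field $X_t=\int_{-\infty}^t\e^{(t-s)A}\sigma\,dW_s$. By Plancherel's theorem,
\begin{equation}\label{eq:cov}
\Cov(X_t(y),X_0(y'))=\frac1{2\pi}\int_\R\e^{\ii\omega t}F_\omega(y,y')\,d\omega .
\end{equation}
The kernel $F_\omega$ also makes sense for $I=\R$ and for $\theta$ in the set $\U$ of complex-valued pairs at uniform distance less than $1/(8L)$ from $\U_0$. We say that two configurations $(I,\theta)$ and $(\tilde I,\tilde\theta)$ \emph{agree} on an interval if it lies in $I\cap\tilde I$ and $\theta=\tilde\theta$ there.

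\begin{lem}\label{lem:F}
Let $\kappa=|\omega|^{1/2}>0$. Then $F_\omega(y,y')$ is analytic in $\theta\in\U$, and uniformly in $I$ and $\theta$:
\begin{enumerate}[(i)]
\item $\kappa^3|F_\omega(y,y')|+\kappa|f_\omega(y,y')|\lesssim\e^{-c\kappa|y-y'|}$ and $|\partial_\omega f_\omega(y,y')|\lesssim\kappa^{-3}$.
\item If two configurations agree on $(x-D,x+D)$ and $|y-x|,|y'-x|\le D/2$, then
\[
\kappa^3|F_\omega-\tilde F_\omega|(y,y')+\kappa|f_\omega-\tilde f_\omega|(y,y')\lesssim\e^{-c\kappa D}.
\]
\end{enumerate}
\end{lem}

For a compactly supported step function $\phi$, and for $y\ne y'$, put
\[
\mathcal C(\phi):=\frac1{2\pi}\int_\R\Big(\iint\phi(y)\phi(y')f_\omega(y,y')\,dy\,dy'\Big)d\omega,\qquad
\Phi(y,y'):=\frac1{2\pi}\int_\R f_\omega(y,y')\,d\omega .
\]
On a bounded interval, $\mathcal C(\phi)$ is the variance of $\int\phi(y)\,dX_0(y)$, and $\Phi$ is the covariance density of disjoint spatial increments. By Lemma \ref{lem:F}, both integrals converge for every configuration and $|\Phi(y,y')|\lesssim1/|y-y'|$. In the situation of part (ii), with $\phi$ supported within $D/2$ of $x$,
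\begin{equation}\label{eq:Cloc}
|\Phi-\tilde\Phi|(y,y')\lesssim1/D,\qquad|\mathcal C(\phi)-\tilde{\mathcal C}(\phi)|\lesssim\|\phi\|_{L^1}^2/D .
\end{equation}
The two coefficients act on these quantities in different ways.

\begin{prop}\label{prop:line}
Let $I=\R$ and $\theta\in\U_0$.
\begin{enumerate}[(i)]
\item If $\sigma^2$ is constant, then $\mathcal C(\phi)=\frac12\int\rho\phi^2$. In particular, $\Phi=0$ almost everywhere.
\item If $\vt$ is constant and $S(u,v)$ is the Poisson extension of $\sigma^2$ to $\{v>0\}$, then
\[
\Phi(y,y')=\frac1{4\vt}\,\partial_vS\Big(\frac{y+y'}2,\frac{|y-y'|}2\Big).
\]
\end{enumerate}
\end{prop}

\section{Realized variations and a central limit theorem}\label{sec:var}

As in \cite{HT}, we first extract a parabolically balanced subgrid. Let
\[
m:=M\wedge\sqrt N,\qquad\tau:=\lceil N/m^2\rceil/N,\qquad H:=\sqrt\tau,\qquad\eta:=\lceil M/m\rceil/M,
\]
so that $H\asymp\eta\asymp1/m$. With $\Delta_iX(y)=X_{i\tau}(y)-X_{(i-1)\tau}(y)$, define $T=(T^0,T^1)$ at an observation site $y$, and $\m=(\m^0,\m^1)$, by
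\[
T^j(y):=\frac{\sqrt\pi}{\lfloor1/\tau\rfloor H}\sum_{i=1}^{\lfloor1/\tau\rfloor}\Delta_iX(y)\,\Delta_iX(y+j\eta),\qquad
\m^j(\vt,\sigma^2):=\frac{\sigma^2}{\sqrt\vt}\int_0^1\exp\Big(-\frac{j\eta^2}{4\vt\tau s}\Big)\frac{ds}{2\sqrt s}.
\]
We have $\m^0=\alpha$, and $\m^1/\m^0$ is a function of $\vt$ with positive derivative. Hence $\m$ is bi-Lipschitz on $[1/L,L]^2$, uniformly in $M$ and $N$.

\begin{prop}\label{prop:T}
For $\theta\in\Theta_\beta$ and sites $y\in[b/4,1-b/4]$ we have $\E_\theta T(y)=\m(\theta(y))+O(H^{\beta\wedge1})$. The average of $T^j$ over $n$ such sites, spaced by $\eta$, has variance $O(H^2/n)$.
\end{prop}

For the rest of this section let $\beta<1$ and $M\ge\sqrt N$, so that $H=N^{-1/2}$. We use a fine mesh $\delta$ and a window slightly wider than $H$:
\[
\delta:=\lceil MN^{-1/(2\beta)}\rceil/M\asymp M^{-1}\vee N^{-1/(2\beta)},\qquad\Lambda:=(\log N)^{1/3},\qquad\ell:=\Lambda H .
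\]
Let $\delta_kX_t$ be the increment of $X_t$ over the cell $I_k=[k\delta,(k+1)\delta)$. The realized spatial variation is
\[
V(x):=\frac2{N\delta}\sum_{i=1}^N(\delta_kX_{t_i})^2,\qquad x\in I_k .
\]

The new statistic is designed to invert Proposition \ref{prop:line}(ii). Fix a smooth function $\chi$ that equals one near $0$ and vanishes on $[1,\infty)$. With $r=\sqrt{u^2+v^2}$, set
\[
\Psi(u,v):=\frac{\chi(r/\ell)}\pi\Big(u\arctan\frac uv+v\Big),\qquad
w(y,y'):=-(\partial_u^2+\partial_v^2)\Psi\Big(\frac{y+y'}2-x,\frac{|y-y'|}2\Big).
\]
Near $(x,x)$ this weight is a multiple of the Poisson kernel:
\[
w(y,y')=-\frac{2v}{\pi r^2}=-\frac2\pi\,\frac{|y-y'|}{(y-x)^2+(y'-x)^2}.
\]
The second derivative of $\Psi(u,0)=\chi(|u|/\ell)|u|/2$ is the unit mass at zero minus a kernel $K$. This kernel is smooth and even, has integral one, and has bandwidth $\ell$.

For distinct cells $I_k,I_l$ that meet $[x-2\ell,x+2\ell]$, let $w_{kl}$ be the average of $w$ over $I_k\times I_l$, minus the constant which makes these weights sum to zero. All other $w_{kl}$ are zero. The \emph{realized Poisson covariation} is
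\begin{equation}\label{eq:Q}
Q(x):=\frac1N\sum_{i=1}^N\sum_{k\ne l}w_{kl}\,\delta_kX_{t_i}\,\delta_lX_{t_i}.
\end{equation}
To first order its mean is $(\sigma^2-K*\sigma^2)(x)/\vt(x)$; see \eqref{eq:linQ}.

\begin{thm}\label{thm:Q}
Let $\beta<1$ and $M\ge\sqrt N$. Uniformly in $\theta\in\Theta_\beta$ and $x\in[b/4,1-b/4]$:
\begin{enumerate}[(i)]
\item $\E_\theta V(x)=\rho(x)+O(\delta^\beta)$ and $\Var\,V(x)\lesssim N^{-1}+\delta^2\log N$.
\item $\displaystyle\Var\,Q(x)=\frac{4\rho(x)^2}{\pi N}\log\frac\ell\delta+o\Big(\frac{\log N}N\Big)$.
\item $Q(x)=\sum_j\gamma_jZ_j^2$ with independent standard normal $Z_j$ and $\max_j|\gamma_j|\lesssim N^{-1/2-\beta/20}$.
\end{enumerate}
In particular, the standardized $Q(x)$ converges in law to $\mathcal N(0,1)$ if $\log(\ell/\delta)\gtrsim\log N$.
\end{thm}

\section{Nonparametric estimation}\label{sec:est}

The mean of each statistic is a known continuous function of $\theta$, and $\Theta_\beta$ is compact in the uniform norm. The minimizers below therefore exist and can be chosen measurably.

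Let $h:=2(m^{-3/(2\beta+1)}\vee m^{-1})$. For $x\in[b,1-b]$ and $0\le j<\lceil\beta\rceil$, let $S_j$ be the average of $T(y)$ over the points $y\in\eta\Z$ in $B_j=[x+jh,x+(j+1)h)$. Let $\check\theta$ minimize $\max_j|S_j-\E_{\theta'}S_j|$ over $\theta'\in\Theta_\beta$. We only use its value at $x$.

\begin{thm}\label{thm:smooth}
For every $\beta>0$, uniformly in $\theta\in\Theta_\beta$ and $x\in[b,1-b]$,
\[
\E_\theta|\check\theta(x)-\theta(x)|^2\lesssim
\begin{cases}(M^3\wedge N^{3/2})^{-2\beta/(2\beta+1)},&\beta\ge1,\\ M^{-2\beta}+N^{-\beta},&\beta<1.\end{cases}
\]
\end{thm}

It remains to improve the term $N^{-\beta}$, so let $\beta<1$ and $M\ge\sqrt N$. Put
\[
\bar V(x):=\int K(y-x)V(y)\,dy,\qquad U(x):=\int K(y-x)\,T^0(\delta\lfloor y/\delta\rfloor)\,dy .
\]
Since $\sigma^2=\alpha^2/\rho$, these two statistics determine $K*\sigma^2$ to first order, and $Q$ supplies the finer scales. As a pilot estimator we take a minimizer $\tilde\theta\in\Theta_\beta$ of
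\[
\zeta(\theta'):=\max_{y\in\delta\Z\cap\J}\ \max_{S\in\{V,\bar V,U,Q\}}|S(y)-\E_{\theta'}S(y)|.
\]
With the residuals $S^\circ:=S(x)-\E_{\tilde\theta}S(x)$, the final estimators are
\begin{equation}\label{eq:onestep}
\hat\sigma^2(x):=\tilde\sigma^2(x)\exp\Big(\frac{Q^\circ-\bar V^\circ}{\tilde\rho(x)}+\frac{2U^\circ}{\tilde\alpha(x)}\Big),\qquad
\hat\vt(x):=\frac{\hat\sigma^2(x)}{V(x)}.
\end{equation}
Here $\hat\sigma^2(x)$ is truncated to $[1/(2L),2L]$, and $V(x)$ in the denominator is truncated to $[L^{-2},L^2]$.

\begin{thm}\label{thm:rough}
Let $0<\beta<1$ and $M\ge\sqrt N$. Uniformly in $\theta\in\Theta_\beta$ and $x\in[b,1-b]$,
\[
\E_\theta|\hat\theta(x)-\theta(x)|^2\lesssim M^{-2\beta}+\frac{\log N}N .
\]
If $M^{-2\beta}=o(\log N/N)$, then with $v_N$ from \eqref{eq:vN}, again uniformly,
\[
\E_\theta\Big(\log\frac{\hat\vt(x)}{\vt(x)}\Big)^2=(1+o(1))\,v_N,\qquad
\frac1{\sqrt{v_N}}\log\frac{\hat\vt(x)}{\vt(x)}\overset{\mathcal D}\longrightarrow\mathcal N(0,1),
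\]
and the same holds for $\hat\sigma^2(x)$.
\end{thm}

\begin{rem}
The limit law has no bias and no unknown parameter, so it yields confidence intervals without undersmoothing. Moreover, if $M\ge N^{1/(2\beta_0)}$, the estimator built for smoothness $\beta_0$ is rate optimal for all $\beta\in[\beta_0,1)$ at once.
\end{rem}

\section{Lower bounds}\label{sec:lower}

Let $g$ stand for either $\log\vt$ or $\log\sigma^2$. For $x\in[b,1-b]$ put $r_{M,N}(x):=\inf_{\hat g}\sup_{\theta\in\Theta_\beta}\E_\theta(\hat g-g(x))^2$, where the infimum is over all estimators. Clearly $\mathcal R_{M,N}\gtrsim r_{M,N}(x)$.

\begin{thm}\label{thm:lower}
As $M,N\to\infty$:
\begin{enumerate}[(i)]
\item If $\beta\ge1$, then $r_{M,N}(x)\gtrsim(M^3\wedge N^{3/2})^{-2\beta/(2\beta+1)}$.
\item If $\beta<1$, then $r_{M,N}(x)\ge(1+o(1))v_N$, however large $M$ is.
\item If $\beta<1$, then $\mathcal R_{M,N}\gtrsim(M\log M)^{-2\beta}$. If also $M\ge N^{1/2+\eps}$, then $\mathcal R_{M,N}\ge c_\eps M^{-2\beta}$.
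\end{enumerate}
\end{thm}

We do not know whether the factor $\log M$ in (iii) can be removed when $M\le N^{1/2+o(1)}$. This is the only gap between our upper and lower bounds.

The first ingredient bounds the information in $N$ complete snapshots. Let $a$ be a Lipschitz function supported in $\J$ with $|a|\le1$, and put
\[
\hat a_k:=\int_0^1a(y)\cos(\pi ky)\,dy,\qquad[a]^2:=\sum_{k\in\Z}\pi|k|\hat a_k^2 .
\]
Thus $[a]$ is the $H^{1/2}$-seminorm, and $[a]^2$ is the smallest Dirichlet integral of an extension of $a$ to $[0,1]\times[0,\infty)$. Let $X^n$ be the stationary Galerkin approximation of \eqref{eq:spde} in the first $n$ sine modes, with $\vt=\sigma^2=1+sa$.

\begin{prop}\label{prop:fisher}
If $\epsilon:=|s|(1+[a]+N^{1/4}\|a\|_{L^2})\le c$, then the Fisher information $I_n(s)$ of $(X^n_{t_i})_{0\le i\le N}$ satisfies, uniformly in $n$,
\[
\sqrt{I_n(s)/N}\le\big(\tfrac12+C\epsilon+CN^{-1/2}\big)[a]+CN^{1/4}\|a\|_{L^2}.
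\]
\end{prop}

At spatial frequency $k$ the resulting bound on $I_n$ is of order $N(\sqrt N+k)$. The logarithm in \eqref{eq:vN} comes from summing the reciprocals over $k\le N^{1/(2\beta)}$.

The second ingredient is a finite-sample inequality of Whittle type, in the spirit of the equivalence criteria in \cite[Chapter III]{IR}. It does not depend on $N$. Let $P_\theta$ be the law of the data, let $\mathbf F_\omega=(F_\omega(y_k,y_l))_{k,l}$, and let $\mathbf F_{0,\omega}$ be the same matrix for $\theta=(1,1)$. The Frobenius norm is denoted by $\|\cdot\|_F$ and the spectral norm by $\|\cdot\|$.

\begin{prop}\label{prop:whittle}
For $\theta\in\U_0$ and $\mathbf D_\omega:=\mathbf F_{0,\omega}^{-1/2}(\mathbf F_\omega-\mathbf F_{0,\omega})\mathbf F_{0,\omega}^{-1/2}$,
\[
\TV(P_\theta,P_{(1,1)})^2\lesssim\int_\R\|\mathbf D_\omega\|_F^2\,d\omega .
\]
\end{prop}

\section{Proofs of the main results}\label{sec:proofs}

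\subsection{Proofs for the realized variations}

All biases are handled by one device. Call a function $\M$ of the configuration \emph{local at $x$ with scale $D_0$, order $p$ and size $B\ge1$} if
\begin{itemize}
\item it is analytic in $\theta\in\U$ and $|\M|\lesssim B$;
\item its values at two configurations that agree on $(x-D,x+D)$, $D\ge D_0$, differ by $O((D_0/D)^p)$.
\end{itemize}
In particular, at interior points $x$ we may replace $(0,1)$ by $\R$ at a cost of $O(D_0^p)$. Write $|a|_D=\sup_{|y-x|\le D}|a(y)|$. Sums over $D$ run through $D_0,2D_0,4D_0,\dots$, with weights $\pi_{D_0}=B$ and $\pi_D=(D_0/D)^p$ otherwise.

\begin{lem}\label{lem:local}
Let $I=\R$, let $\theta,\tilde\theta,\theta_0\in\U_0$ and $e=\theta-\tilde\theta$. For bounded $a$, the derivative of $\M$ satisfies
\begin{align}
|\M'(\theta)a|&\lesssim\sum_D\pi_D|a|_D,\label{eq:loc1}\\
|\M(\theta)-\M(\tilde\theta)-\M'(\theta_0)e|&\lesssim\sum_D\pi_D|e|_D\big(|\theta-\theta_0|_D+|\tilde\theta-\theta_0|_D\big).\label{eq:loc2}
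\end{align}
\end{lem}

\begin{proof}
Let $|a|,|a'|\le1$. By Cauchy's estimate, $\M'(\theta)a$ and $\M''(\theta)[a,a']$ are $O(B)$. If $a$ vanishes on $(x-D,x+D)$, then $\M(\theta+sa+s'a')-\M(\theta+s'a')$ is $O((D_0/D)^p)$ for complex $|s|,|s'|\le1/(20L)$, and hence so are both derivatives. Now split general $a$ and $a'$ along dyadic annuli around $x$, and in $\M''$ use the outer of the two annuli. This gives \eqref{eq:loc1} and $|\M''(\theta)[a,a']|\lesssim\sum_D\pi_D|a|_D|a'|_D$. Since $\U_0$ is convex, \eqref{eq:loc2} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:T}]
By \eqref{eq:cov},
\[
\E_\theta T^j(y)=\frac{\sqrt\pi}{2\pi H}\int|1-\e^{\ii\omega\tau}|^2F_\omega(y,y+j\eta)\,d\omega,\qquad|1-\e^{\ii\omega\tau}|^2\lesssim1\wedge(\kappa H)^4 .
\]
Lemma \ref{lem:F} shows that this expression is local at $y$ with scale $4H$, order $3$ and size $1$. For constant coefficients on $\R$, a spatial Fourier transform gives the value
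\[
\frac{\sqrt\pi\sigma^2}{2\pi H}\int\frac{1-\e^{-\vt\xi^2\tau}}{\vt\xi^2}\,\e^{\ii j\eta\xi}\,d\xi=\m^j(\theta).
\]
The claim on the mean follows from \eqref{eq:loc1}, applied with $a=\theta-\theta(y)$.

On a grid of spacing $\eta$, Lemma \ref{lem:F}(i) bounds the spectral norm of $F_\omega$ by $C\kappa^{-3}(1+(\kappa H)^{-1})$. After multiplication by $|1-\e^{\ii\omega\tau}|^2$ this is $O(H^3(1\wedge|\omega\tau|^{-3/2}))$. Parseval's identity on intervals of length $2\pi/\tau$ shows that the covariance matrix of the array $(\Delta_iX(y))_{i,y}$ has spectral norm $O(H)$. The average in question is a quadratic form in this array with Frobenius norm $O(n^{-1/2})$, which gives the variance bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Q}]
\emph{Step 1: weights and means.} Let $\bar w$ equal $w_{kl}$ on $I_k\times I_l$. In the coordinates $(u,v)$ we have $|w|\lesssim v/r^2+1/\ell$ and $|\nabla w|\lesssim r^{-2}$. Since $\partial_v\Psi(u,0)=0$ for $u\ne0$, the divergence theorem gives $\iint w=0$. The diagonal cells contribute $O(\delta)$ to $\iint|w|$, so the constant subtracted from the weights is $O(\delta/\ell^2)$. Therefore $|\bar w|\lesssim1/(r+\delta)$ and
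\begin{equation}\label{eq:wbar}
|\bar w-w|\lesssim\Big(\frac\delta{r(r+\delta)}+\frac{\mathbf 1_{\{v\le\delta\}}}\ell\Big)\mathbf 1_{\{r\le3\ell\}} .
\end{equation}
Integrals over $(y,y')$ equal four times the integrals over $\{v>0\}$. Polar coordinates then give
\begin{equation}\label{eq:wnorm}
\|\bar w\|_{L^1}\lesssim\ell,\qquad\|\bar w\|_{L^2}=\Big(\frac8\pi\log\frac\ell\delta\Big)^{1/2}+O(1).
\end{equation}
By $|\Phi|\lesssim1/v$ and \eqref{eq:Cloc}, the mean $\E_\theta Q(x)=\iint\bar w\Phi$ is local at $x$ with scale $6\ell$, order $1$ and size $\log^2N$.

Next, $\E_\theta V(x)=2\mathcal C(\mathbf 1_{I_k})/\delta$, and $|\iint_{I_k^2}f_\omega|\lesssim(\delta^2/\kappa)\wedge\kappa^{-3}$. So this mean is local with scale $2\delta$, order $1$ and size $1$. Proposition \ref{prop:line}(i) and \eqref{eq:loc1} give $\E_\theta V(x)=\rho(x)+O(\delta^\beta)$, because $\beta<1$.

\emph{Step 2: equal times.} Let $C_t$ be the covariance operator between $dX_t$ and $dX_0$ on the step functions over the cells used in \eqref{eq:Q}, equipped with the $L^2$-norm. Pass to $\R$ and replace $\theta$ by $\theta(x)$ at distance more than $\sqrt\ell$ from $x$. By \eqref{eq:Cloc}, this changes $C_0$ by $O(\sqrt\ell)$ in spectral norm. The form $\mathcal C$ is increasing in $\sigma^2$. Comparing the modified $\sigma^2$ with its infimum and supremum in Proposition \ref{prop:line}(i) yields
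\begin{equation}\label{eq:C0}
\|C_0-\tfrac12\rho(x)\,\mathrm{Id}\|=o(1).
\end{equation}

\emph{Step 3: different times.} For $0<|t|\le1$ the operator $C_t$ is induced by the kernel $C_t(y,y')=\frac1{2\pi}\int\e^{\ii\omega t}f_\omega(y,y')\,d\omega$, an improper integral. By Lemma \ref{lem:F}(i) and an integration by parts, the range $|\omega|>\Omega$ contributes $O(1/(|t|\sqrt\Omega))$, and the rest contributes $O(\sqrt\Omega)$. Hence $|C_t(y,y')|\lesssim|t|^{-1/2}$. Isserlis' formula now gives the variance bound in (i).

The flux $\vt(y)\partial_yR_{\ii\omega}(y,u)$ has the $y$-derivative $\ii\omega R_{\ii\omega}(y,u)$, apart from a unit jump at $y=u$. By Lemma \ref{lem:green}(i), its increments over distances $O(\ell)$ are $O(\ell)$ in $L^1(du)$. So the oscillation of $f_\omega$ over the window is $O(\ell+\ell^\beta/\kappa)$, and that of $C_t$ is $O(\ell\Omega+\ell^\beta\sqrt\Omega+1/(|t|\sqrt\Omega))$. For $|t|\ge\ell^2$ choose $\Omega=|t|^{-1}(\sqrt{|t|}/\ell)^{\beta/2}$. We obtain
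\begin{equation}\label{eq:Ct}
|C_t(y,y')-C_t(x,x)|\lesssim|t|^{-1/2}\big(1\wedge\ell/\sqrt{|t|}\big)^{\beta/4}.
\end{equation}

\emph{Step 4: the variance of $Q$.} By Isserlis' formula,
\[
\Var\,Q(x)=\frac2{N^2}\sum_{i,j}\mathrm{tr}\big(\bar wC_{t_i-t_j}\bar wC_{t_i-t_j}^*\big).
\]
By \eqref{eq:wnorm} and \eqref{eq:C0}, the terms with $i=j$ give the expression in (ii). In the other terms split off the constant kernel $C_t(x,x)$. The product of the two constants does not contribute, since $\iint\bar w=0$. By \eqref{eq:wnorm} and \eqref{eq:Ct}, what remains is at most
\[
\frac CN\sum_{j=1}^N\frac{\Lambda^2}j\Big(1\wedge\frac\Lambda{\sqrt j}\Big)^{\beta/4}\lesssim\frac{\Lambda^2\log\Lambda}N=o\Big(\frac{\log N}N\Big).
\]

\emph{Step 5: eigenvalues.} The $\gamma_j$ are the eigenvalues of $\mathbf W\mathbf C/N$, where $\mathbf C=(C_{t_i-t_j})_{i,j}$ and $\mathbf W$ is block diagonal with blocks $\bar w$. Write $\mathbf C=\mathbf C_1+\mathbf C_2$, where $\mathbf C_2$ consists of the constant kernels $C_{t_i-t_j}(x,x)$, $i\ne j$. Summing the norms of the blocks in a row gives
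\[
\|\mathbf C_2\|\lesssim\Lambda N^{1/2},\qquad\|\mathbf C_1\|\lesssim1+\sum_{j\le N}(\Lambda/\sqrt j)^{1+\beta/4}\lesssim\Lambda^2N^{1/2-\beta/8}.
\]
Moreover $\mathbf C_2\mathbf W\mathbf C_2=0$ and $\|\mathbf W\|^2\lesssim\log N$. Thus
\[
\max_j\gamma_j^2\le N^{-2}\|(\mathbf W\mathbf C)^2\|\lesssim N^{-1-\beta/8}\log^2N,
\]
which proves (iii). The central limit theorem follows from Lyapunov's condition.
\end{proof}

\subsection{Proofs for the estimators}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $e=\theta-\check\theta$ and $\xi=\max_j|S_j-\E_\theta S_j|$. By Proposition \ref{prop:T}, $\E_\theta\xi^2\lesssim H^3/h\lesssim h^{2\beta}$. So it suffices to show $|e(x)|\lesssim\xi+h^\beta$. By construction, $|\E_\theta S_j-\E_{\check\theta}S_j|\le2\xi$. Proposition \ref{prop:T} and the bi-Lipschitz property of $\m$ give
\begin{equation}\label{eq:crude}
|e(x)|\lesssim\xi+h^{\beta\wedge1},
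\end{equation}
which settles the case $\beta\le1$.

Let $\beta>1$ and $\mathsf e:=h^\beta+\max_j|h^{-1}\int_{B_j}e|$. A polynomial of degree less than $\lceil\beta\rceil$ with mean zero on every $B_j$ vanishes. Equivalence of norms, applied to the Taylor polynomial of $e$, gives $h^k|e^{(k)}(y)|\lesssim\mathsf e$ for $0\le k<\beta$ and $y\in\bigcup_jB_j$. For balls centered at such a point $y$ we get
\[
|e-e(y)|_D\lesssim\mathsf e\,\varphi(D),\qquad\varphi(D):=D/h+((D\wedge1)/h)^\beta .
\]
Since $H=o(h)$ and $h^\beta\gtrsim H^{3/2}$,
\[
\sum_D(H/D)^3\varphi(D)\lesssim H/h+H^{\beta\wedge2}/h^\beta=o(1).
\]
Apply Lemma \ref{lem:local} to the mean of $T(y)$, with the constant $\theta_0=\theta(y)$. By \eqref{eq:crude}, the last factor in \eqref{eq:loc2} is $O(1\wedge(\xi+h+D))$. On constants $\M'(\theta_0)$ acts as $\m'(\theta_0)$, and $e-e(y)$ is handled by \eqref{eq:loc1}. Using $\mathsf e\lesssim1$, we find
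\[
\E_\theta T(y)-\E_{\check\theta}T(y)=\m'(\theta(x))e(y)+O(\xi+H^3)+o(\mathsf e).
\]
The average of $e$ over $\eta\Z\cap B_j$ differs from its mean over $B_j$ by $O(\mathsf eH/h)$. Hence $\mathsf e\lesssim h^\beta+\xi+o(\mathsf e)$, and $|e(x)|\lesssim\mathsf e\lesssim h^\beta+\xi$.
\end{proof}

The next lemma says that the combination in \eqref{eq:onestep} inverts the mean map up to a contraction. Let $d(y)=\mathrm{dist}(y,\R\setminus\J)$ and $\|e\|_*=\sup_{y\in\J}d(y)|e(y)|$.

\begin{lem}\label{lem:invert}
Let $\beta<1$ and $M\ge\sqrt N$. Let $\theta,\tilde\theta\in\Theta_\beta$ be deterministic, $e=\theta-\tilde\theta$ and $d=d(x)\ge20\ell$. Write $\langle S\rangle=\E_\theta S(x)-\E_{\tilde\theta}S(x)$. Then
\[
\Big|\frac{\langle Q\rangle-\langle\bar V\rangle}{\tilde\rho(x)}+\frac{2\langle U\rangle}{\tilde\alpha(x)}-\log\frac{\sigma^2(x)}{\tilde\sigma^2(x)}\Big|
\lesssim\mathsf r:=\delta^\beta+\frac\ell d+\Big(\Lambda^{-2}+(\ell^\beta+|e(x)|)\log^2N\Big)\frac{\|e\|_*}d .
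\]
\end{lem}

\begin{proof}
Let $\theta_0=\tilde\theta(x)$, $e=(e_1,e_2)$, $q=e_1/\tilde\vt(x)$ and $p=e_2/\tilde\sigma^2(x)$. For $D\le d/2$,
\[
|e|_D\le2\|e\|_*/d,\qquad|\theta-\theta_0|_D+|\tilde\theta-\theta_0|_D\lesssim|e(x)|+D^\beta .
\]
For larger $D$ both quantities are bounded, and the weights $\pi_D$ sum to $O(\ell/d)$. By \eqref{eq:loc2}, we may therefore replace $\langle Q\rangle$ and $\langle U\rangle$ by the derivatives at $\theta_0$ in direction $e$, computed on $\R$, at a cost of $O(\mathsf r)$.

\emph{The statistic $Q$.} By Proposition \ref{prop:line}(i), the partial derivative in $\vt$ vanishes. By part (ii) and linearity in $\sigma^2$, the derivative equals $\frac14\tilde\rho(x)\iint\bar w\,\partial_vS$, where $S$ is now the Poisson extension of $p(x+\cdot)$. As $p$ is $\beta$-H\"older, $|\partial_vS|\lesssim v^{\beta-1}$. By \eqref{eq:wbar}, replacing $\bar w$ by $w$ costs $O(\delta^\beta)$. For smooth $p$, Green's formula and $\partial_v\Psi(\cdot,0)=0$ give
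\[
\frac14\iint w\,\partial_vS=-\int_{\{v>0\}}(\partial_u^2+\partial_v^2)\Psi\;\partial_vS\,du\,dv=\int\Psi(u,0)\,p''(x+u)\,du=(p-K*p)(x).
\]
The identity between the outer terms extends to H\"older functions by mollification. Thus
\begin{equation}\label{eq:linQ}
\langle Q\rangle/\tilde\rho(x)=(p-K*p)(x)+O(\mathsf r).
\end{equation}

\emph{The statistic $U$.} Let $\mathcal L$ be the derivative at $\theta_0$ of the mean of $T^0(0)$ on $\R$. By translation invariance, the derivative for $T^0(y)$ is $\mathcal L(e(y+\cdot))$, which is $\beta$-H\"older in $y$. So the derivative for $U(x)$ is $\mathcal L(\bar e(x+\cdot))+O(\delta^\beta)$, where $\bar e=K*e$.

By reflection symmetry, $\mathcal L$ annihilates odd functions. The even part of $u\mapsto\bar e(x+u)-\bar e(x)$ is bounded, and it is $O(u^2\ell^{-2}\|e\|_*/d)$ for $|u|\le d/4$. By \eqref{eq:loc1} with order $3$, it contributes $O(\Lambda^{-2}\|e\|_*/d+(H/d)^3)$. On constants, $\mathcal L$ is the derivative of $\alpha$. Hence
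\[
\langle U\rangle/\tilde\alpha(x)=K*(p-q/2)(x)+O(\mathsf r).
\]

Finally, Theorem \ref{thm:Q}(i) and Taylor's formula give $\langle\bar V\rangle/\tilde\rho(x)=K*(p-q)(x)+O(\mathsf r)$. The combination in the lemma therefore equals $p(x)+O(\mathsf r)$, and $\log(1+p(x))=p(x)+O(|e(x)|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
\emph{Step 1: the noise level.} For $Y=\sum\gamma_j(Z_j^2-1)$, the chi-square deviation inequality \cite[Lemma 1]{LM} implies
\[
\|Y\|_{L^q}\lesssim\sqrt{q\Var\,Y}+q\max_j|\gamma_j|\lesssim q\sqrt{\Var\,Y}.
\]
The maximum $\zeta=\zeta(\theta)$ is over $O(N^{1/(2\beta)})$ such variables. Take $q=\log N$, and use the first bound for $Q$ and the second for $V$, $\bar V$ and $U$. By Proposition \ref{prop:T} and Theorem \ref{thm:Q}, for every fixed $q$,
\[
\|\zeta\|_{L^q}\lesssim N^{-1/2}\log N+\delta^\beta\lesssim N^{-\beta/2}.
\]
So the event $\mathcal E=\{\zeta\le N^{-\beta/4}\}$ fails with probability $O(N^{-10})$. The estimators are bounded away from $0$ and $\infty$, and we may work on $\mathcal E$.

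\emph{Step 2: the pilot.} Let $e=\theta-\tilde\theta$. At each point of $\delta\Z\cap\J$, all four differences $\langle S\rangle$ are at most $2\zeta$ in absolute value. The means of $V$ and $U$ are $\rho+O(\delta^\beta)$ and $\alpha+O(\ell^\beta)$. Hence on $\J$
\[
|\rho-\tilde\rho|\lesssim\zeta+\delta^\beta,\qquad|e|\lesssim\zeta+\ell^\beta\lesssim N^{-\beta/4}.
\]
The large bracket in $\mathsf r$ is thus $O(\Lambda^{-2})$. At grid points $y$ with $d(y)\ge20\ell$, Lemma \ref{lem:invert} bounds $\log(\sigma^2/\tilde\sigma^2)(y)$. Together with the bound on $\rho-\tilde\rho$ this gives
\[
d(y)|e(y)|\lesssim\zeta+\delta^\beta+\ell+\Lambda^{-2}\|e\|_* .
\]
This inequality is trivial if $d(y)\lesssim\ell$, and it extends to all $y\in\J$ by H\"older continuity. Absorbing the last term, we get $\|e\|_*\lesssim\zeta+\delta^\beta+\ell$.

\emph{Step 3: the correction.} For $x\in[b,1-b]$ we have $d(x)\ge b/2$, so $\mathsf r\lesssim\delta^\beta+\ell+\Lambda^{-2}\zeta$. Insert $S^\circ=S(x)-\E_\theta S(x)+\langle S\rangle$ into \eqref{eq:onestep}, and apply Lemma \ref{lem:invert} once more. The fluctuations of $\bar V(x)$ and $U(x)$ are $O(N^{-1/2}+\delta^\beta)$ in $L^2$. Also $\tilde\rho(x)=\rho(x)+O(N^{-\beta/4})$, and by Step 1 the truncation of $\hat\sigma^2(x)$ is active with probability $O(N^{-10})$. Therefore
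\[
\log\frac{\hat\sigma^2(x)}{\sigma^2(x)}=\frac{Q(x)-\E_\theta Q(x)}{\rho(x)}+O_{L^2}\Big(\delta^\beta+\frac{(\log N)^{1/3}}{\sqrt N}\Big).
\]
By Theorem \ref{thm:Q}(i), the same expansion holds for $\log(\hat\vt(x)/\vt(x))$. Theorem \ref{thm:Q}(ii) gives the first claim. If $M^{-2\beta}=o(\log N/N)$, the remainder is $o(\sqrt{v_N})$ and $\log(\ell/\delta)\sim(\frac1{2\beta}-\frac12)\log N$. The other claims then follow from Theorem \ref{thm:Q}.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
For $1\le k,l\le n$ let $\mu=\mathrm{diag}(\pi k)$ and $\mathsf a^\pm_{kl}=\hat a_{k-l}\pm\hat a_{k+l}$. The matrices $\mathsf a^+$ and $\mathsf a^-$ represent multiplication by $a$ in the cosine and the sine system, so $\|\mathsf a^\pm\|\le1$. The coefficient vector of $X^n$ is an Ornstein--Uhlenbeck process with drift matrix $A_s=-\mu^2-sB$, where $B=\mu\mathsf a^+\mu$, and with noise covariance $\mathrm{Id}+s\mathsf a^-$.

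Let $\Sigma_s$ be its stationary covariance, $P_s=\e^{A_s/N}$, and $\Gamma_s$ the innovation covariance over one time step. With dots denoting derivatives in $s$, the Markov property gives
\begin{equation}\label{eq:FI}
I_n(s)=\tfrac12\|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\|_F^2+\tfrac N2\|\Gamma_s^{-1/2}\dot\Gamma_s\Gamma_s^{-1/2}\|_F^2+N\|\Gamma_s^{-1/2}\dot P_s\Sigma_s^{1/2}\|_F^2 .
\end{equation}
Let $Y_s(z)$ solve $zY-A_sY-YA_s=\mathrm{Id}+s\mathsf a^-$. Let $\mathcal K_N$ be the boundary of $\{|z|\ge N,\ |\arg z|\le3\pi/4\}$, oriented upwards. Then $\Sigma_s=Y_s(0)$, and by Laplace inversion
\[
\Gamma_s=\frac1{2\pi\ii}\int_{\mathcal K_N}\e^{z/N}Y_s(z)\,\frac{dz}z .
\]

\emph{Step 1: the derivative of $Y_s$.} We have $Y_0=(z+2\mu^2)^{-1}$ and $Y_s-Y_0=s(1+s\mathcal B)^{-1}Z$, where
\[
(\mathcal BY)_{kl}=\frac{(BY+YB)_{kl}}{z+\mu_k^2+\mu_l^2},\qquad Z_{kl}=\frac{(\mathsf a^--BY_0-Y_0B)_{kl}}{z+\mu_k^2+\mu_l^2}.
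\]
Thus $\dot Y_s=(1+s\mathcal B)^{-2}Z$. The diagonal matrix $\nu=\Gamma_0^{-1/2}$ satisfies $\nu_k^2=2\mu_k^2+O(N)\asymp\mu_k^2+N$. On $\mathcal K_N$ we have $\nu_k\mu_k\lesssim|z+\mu_k^2+\mu_l^2|$. So $\mathcal B$ is uniformly bounded for the norm $\|Y\|_\nu:=\|\nu Y\nu\|_F$.

The entry $\nu_k\nu_lZ_{kl}$ is a linear combination of $\hat a_{k-l}$ and $\hat a_{k+l}$. The coefficient of $\hat a_{k\mp l}$ is
\[
\frac{\nu_k\nu_l}{z+\mu_k^2+\mu_l^2}\Big(\pm1-\frac{\mu_k\mu_l}{z+2\mu_k^2}-\frac{\mu_k\mu_l}{z+2\mu_l^2}\Big)=-\frac{(k\mp l)^2}{k^2+l^2}+O\Big(1\wedge\frac{|z|}{(k\wedge l)^2}\Big).
\]
Indeed, each of the three terms on the left is bounded, and replacing $z$ by $0$ and $\nu$ by $\sqrt2\mu$ changes it by at most the stated error. Put $g(k,l)=\hat a_{k-l}(k-l)^2/(k^2+l^2)$ on $\Z^2$, with $g(0,0)=0$, and $G_{kl}=g(k,l)+g(k,-l)$. Since $\sum_{k\in\Z}\hat a_k^2=\|a\|_{L^2}^2$, we obtain
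\begin{equation}\label{eq:ZG}
\|\nu Z\nu+G\|_F\lesssim|z|^{1/4}\|a\|_{L^2}.
\end{equation}

\emph{Step 2: the main term.} By symmetry,
\[
\|G\|_F^2\le\frac12\sum_{\Z^2}g(k,l)^2+\frac12\sum_{\Z^2}g(k,l)g(k,-l).
\]
For $j\neq0$, the function $k\mapsto j^4/(k^2+(k-j)^2)^2$ is unimodal with integral $\pi|j|$ and maximum $4$. Hence $\sum g^2\le[a]^2+4\|a\|_{L^2}^2$.

For the second sum, extend $a$ evenly to $\R/2\Z$ and let $\psi(y,y')=\sum g(k,l)\e^{\ii\pi(ky-ly')}$. Up to a constant factor, $\psi(y,y')=\int a(u)\partial_u^2\mathcal G(y-u,y'-u)\,du$, where $\mathcal G$ is the Green function of the Laplacian on the torus $(\R/2\Z)^2$. So $|\psi|\lesssim\|a\|_{L^2}$ at distance at least $b/4$ from $\{(u,u):u\in\pm\J\}$. Every point of the torus is at least that far from this set or from its reflection in $y'=0$. By Parseval's identity, the second sum is $O(\|a\|_{L^2}\|\psi\|_{L^2})$. We conclude that
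\begin{equation}\label{eq:G}
\|G\|_F\le[a]/\sqrt2+C\|a\|_{L^2}.
\end{equation}

\emph{Step 3: the covariances.} Since $\frac1{2\pi\ii}\int_{\mathcal K_N}\e^{z/N}dz/z=1$, the bounds \eqref{eq:ZG} and \eqref{eq:G} yield
\[
\|\dot\Gamma_s\|_\nu\le(2^{-1/2}+C|s|)[a]+CN^{1/4}\|a\|_{L^2}.
\]
Integrating in $s$ gives $\Gamma_s\ge(1-C\epsilon)\Gamma_0$. Step 1 also applies with $z=0$ and $\nu=\sqrt2\mu=\Sigma_0^{-1/2}$, and then $\nu Z\nu=-G$. Consequently $\Sigma_s\asymp\mu^{-2}$, and the first term of \eqref{eq:FI} is $O([a]^2+\|a\|_{L^2}^2)$.

\emph{Step 4: the conditional means.} With $\varrho=\mu^2(z+\mu^2)^{-1}$, which is bounded on $\mathcal K_N$,
\[
\partial_s(z-A_s)^{-1}=-(z+\mu^2)^{-1}\mu\,(1+s\mathsf a^+\varrho)^{-2}\,\mathsf a^+\mu(z+\mu^2)^{-1}.
\]
The columns of $\mathsf a^+$ have norm $O(\|a\|_{L^2})$, so $\|\mathsf a^+(z+\mu^2)^{-1}\|_F\lesssim|z|^{-3/4}\|a\|_{L^2}$. Integration against $\e^{z/N}$ over $\mathcal K_N$ gives $\|\nu\dot P_s\mu^{-1}\|_F\lesssim N^{1/4}\|a\|_{L^2}$. Inserting all bounds into \eqref{eq:FI} proves the proposition.
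\end{proof}

We use the following inequality for positive definite matrices \cite[Theorem 1.1]{DMR}:
\begin{equation}\label{eq:DMR}
\TV(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma_0))\le\tfrac32\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_F .
\end{equation}
Note also that for $\mathbf c\in\mathbb C^{M-1}$,
\begin{equation}\label{eq:form}
\mathbf c^*\mathbf F_\omega\mathbf c=\int_0^1\sigma^2|f|^2,\qquad f:=\sum_lc_lR_{-\ii\omega}(y_l,\cdot).
\end{equation}
In particular, $\mathbf F_\omega$ and the covariance matrix of the data are positive definite.

\begin{proof}[Proof of Proposition \ref{prop:whittle}]
Let $\Sigma$ and $\Sigma_0$ be the two covariance matrices of the data. Define a map $E$ into $L^2(\R;\mathbb C^{M-1})$ by
\[
E(\mathbf c_0,\dots,\mathbf c_N)(\omega)=(2\pi)^{-1/2}\mathbf F_{0,\omega}^{1/2}\sum_j\mathbf c_j\e^{-\ii\omega t_j}.
\]
By \eqref{eq:cov}, $E\Sigma_0^{-1/2}$ is an isometry and $\Sigma-\Sigma_0=E^*\mathbf DE$, where $\mathbf D$ is multiplication by $\mathbf D_\omega$. Choose a Schwartz function $k$ with $\int k(\omega)\e^{\ii\omega t}d\omega=1$ for $t\in[0,1]$. Then $E=\mathbf KE$, where $\mathbf K$ has the kernel $k(\omega-\omega')\mathbf F_{0,\omega}^{1/2}\mathbf F_{0,\omega'}^{-1/2}$. The entries of $\mathbf F_{0,\omega}$ are
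\[
\sum_{j\ge1}\frac{2\sin(\pi jy_k)\sin(\pi jy_l)}{\pi^4j^4+\omega^2},
\]
so $\mathbf F_{0,\omega}\le2(1+|\omega-\omega'|^2)\mathbf F_{0,\omega'}$. Hence the squared Hilbert--Schmidt norm of $\mathbf D\mathbf K$ is $O(\int\|\mathbf D_\omega\|_F^2d\omega)$. Now apply \eqref{eq:DMR} to $\Sigma-\Sigma_0=E^*\mathbf D\mathbf KE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use two standard reductions. If two parameters have laws within total variation $1/2$, the minimax risk is at least a constant times the squared difference of the target values \cite[Chapter 2]{Ts}. If the Fisher information is at most $\bar I$ on $[-s_0,s_0]$, the van Trees inequality \cite{GL} bounds the Bayes risk for $s$, under the prior density $s_0^{-1}\cos^2(\pi s/(2s_0))$, from below by
\begin{equation}\label{eq:vT}
(\bar I+\pi^2/s_0^2)^{-1}.
\end{equation}

A bound \eqref{eq:vT} that holds for all $X^n$ also holds for our data. Indeed, the Galerkin approximations of $R_{\ii\omega}(y,\cdot)$ converge in $H^1_0$ by C\'ea's lemma, and by \eqref{eq:coercive} their $L^2$-norms are $O((1+|\omega|)^{-3/4})$. By \eqref{eq:cov}, the grid values of $X^n$ converge to the data in total variation. We may restrict attention to estimators with values in $[-s_0,s_0]$, so the Bayes risks converge.

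Below, $\phi$ is a smooth function supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$, and $\eps_0>0$ is a sufficiently small constant.

\emph{Step 1: proof of (ii).} Let $\lambda=(\frac1{2\beta}-\frac12)\log N$ and
\[
a(y):=1\wedge\frac1\lambda\log_+\frac{N^{-1/2}}{|y-x|},\qquad s_0:=\frac{\lambda^{3/4}}{\sqrt N}.
\]
Then $a=1$ within distance $N^{-1/(2\beta)}$ of $x$. The $\beta$-H\"older seminorm of $a$ is $O(\sqrt N/\lambda)$, so $(1+sa,1+sa)\in\Theta_\beta$ for $|s|\le s_0$ and large $N$. Extending $a$ radially to the half-plane shows that $[a]^2\le\pi/\lambda$, while $N^{1/4}\|a\|_{L^2}\le2/\lambda$. Proposition \ref{prop:fisher} gives $\bar I=(1+o(1))\pi N/(4\lambda)$. Thus \eqref{eq:vT} equals
\[
(1+o(1))\frac{4\lambda}{\pi N}=(1+o(1))v_N .
\]
Since $g(x)=\log(1+s)$ and $s_0\to0$, part (ii) follows.

\emph{Step 2: proof of (i) for $M\ge\sqrt N$.} Take $h=N^{-3/(4\beta+2)}\ge N^{-1/2}$, $a=\phi((\cdot-x)/h)$ and $s_0=\eps_0h^\beta$. Then $[a]\lesssim1$, and Proposition \ref{prop:fisher} gives $\bar I\lesssim N^{3/2}h=h^{-2\beta}$. So \eqref{eq:vT} is of order $h^{2\beta}$.

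\emph{Step 3: proof of (i) for $M\le\sqrt N$.} Take $h=M^{-3/(2\beta+1)}\ge1/M$ and $a=\eps_0h^\beta\phi((\cdot-x)/h)$. We compare $\theta=(1+a,\sqrt{1+a})$, for which $\alpha\equiv1$, with $(1,1)$. Let $f$ and $f_0$ be the corresponding functions in \eqref{eq:form}.

First, $\mathbf D_\omega$ has rank $O(Mh)$. To see this, require $c_l=0$ for $|y_l-x|\le h$, and $f_0(x)=f_0'(x)=0$. Then $f_0$ vanishes on the support of $a$, so $f=f_0$. The two quadratic forms thus coincide on a subspace of codimension $O(Mh)$.

Next, let $R$ be the resolvent at $-\ii\omega$ for $\vt=1$. Then $f-f_0=R(af)''-R(a'f)'$. The first term has $L^2$-norm at most $\|af\|_{L^2}$. By Lemma \ref{lem:green}(i), the second has $L^2$-norm $O((1+\kappa)^{-1/2}\|a'f\|_{L^1})$. By \eqref{eq:form},
\begin{equation}\label{eq:Dlow}
\|\mathbf D_\omega\|\lesssim\eps_0h^\beta\big(1+((1+\kappa)h)^{-1/2}\big).
\end{equation}

Now let $\kappa\ge C_0M$ with $C_0$ large. For constant coefficients on $\R$, the quantity $\kappa^3F_\omega(y,y)$ is a fixed multiple of $\alpha$. By Lemma \ref{lem:F}, $\mathbf F_{0,\omega}$ is therefore diagonally dominant, and $\mathbf F_{0,\omega}\gtrsim\kappa^{-3}\mathrm{Id}$. We bound the entries of $\kappa^3(\mathbf F_\omega-\mathbf F_{0,\omega})$.

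By Lemma \ref{lem:F}(i) and Cauchy's estimate, the entry $(k,l)$ is $O(\eps_0h^\beta\e^{-c\kappa|y_k-y_l|})$. In the same way, part (ii) shows that passing from $(0,1)$ to $\R$ changes a diagonal entry by $O(\eps_0h^\beta\e^{-c\kappa/M})$. On $\R$, the function $\kappa^3F_\omega(y,y)$ is local with scale $1/\kappa$, order $3$ and size $1$. It takes the same value at the constants $\theta(y)$ and $(1,1)$, and its derivative at $\theta(y)$ annihilates functions that are odd about $y$. Lemma \ref{lem:local} thus bounds the diagonal entry on $\R$ by $C\kappa^{-2}(\|\theta''\|_\infty+\|\theta'\|_\infty^2)$. Altogether,
\[
\|\mathbf D_\omega\|\lesssim\eps_0h^\beta(M/\kappa)^2,\qquad\kappa\ge C_0M .
\]
Combining this with \eqref{eq:Dlow} and the rank bound gives $\int\|\mathbf D_\omega\|_F^2\,d\omega\lesssim\eps_0^2M^3h^{2\beta+1}=\eps_0^2$. Proposition \ref{prop:whittle} completes the proof of (i).

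\emph{Step 4: the first claim in (iii).} Here and in Step 5 we hide a perturbation between two neighboring sites, in the spirit of Mandache's instability argument \cite{Ma}. Let $E\subset[b,1-b]$ be such a gap, with coordinates centered at its midpoint, and let $n=\lceil2\log_2M\rceil$. Place $n+1$ disjoint rescaled copies of $\phi$ in $\{|y|\le1/(16M)\}$. Some nonzero linear combination $a$ of them is orthogonal to all polynomials of degree less than $n$. Normalize it by $\|a\|_\infty=\eps_0(Mn)^{-\beta}$, so that $\theta=(1,1+a)\in\Theta_\beta$.

On $E$, the function $f$ in \eqref{eq:form} is a combination of $\cosh(\sqrt{-\ii\omega}\,y)$ and $\sinh(\sqrt{-\ii\omega}\,y)$. So $\mathbf D_\omega$ has rank at most two. These two functions are orthogonal on $E$, and $\mathrm{Re}\sqrt{-\ii\omega}=\kappa/\sqrt2$. Hence the analytic continuation of $f$ satisfies
\[
|f|^2\lesssim M\e^{-c\kappa/M}\int_E|f|^2
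\]
on the complex disc of radius $1/(8M)$. Subtract from $f(y)\overline{f(\bar y)}$ its Taylor polynomial of degree $n-1$. This gives $|\int a|f|^2|\lesssim2^{-n}\e^{-c\kappa/M}\int_E|f|^2$. Thus $\int\|\mathbf D_\omega\|_F^2d\omega\lesssim4^{-n}M^2\to0$, and Proposition \ref{prop:whittle} proves the claim.

\emph{Step 5: the second claim in (iii).} Fix an integer $n$, on which constants may now depend. Place disjoint rescaled copies $\phi_0,\dots,\phi_{3n}$ of $\phi$ in the middle third of $E$. For $\mathbf s$ in the unit sphere of $\R^{3n+1}$ consider
\[
\vt=1+\eps_0M^{-\beta}\sum_js_j\phi_j,\qquad\sigma^2=1 .
\]
Let $\mathbf N_{\mathbf s}(z)$ be the symmetric $2\times2$ Dirichlet-to-Neumann matrix of the equation $(\vt f')'=zf$ on $E$. By scaling and Poincar\'e's inequality, it is analytic and $O(M)$ on a disc $|z|\le cM^2$. Its first $n$ Taylor coefficients are $3n$ real numbers that depend continuously on $\mathbf s$. By the Borsuk--Ulam theorem, they coincide at some pair $\pm\mathbf s$.

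The matrix $(R_z(y_k,y_l))_{k,l}$ is the inverse of the tridiagonal matrix assembled from the Dirichlet-to-Neumann matrices of all gaps. Also $|R_z|\lesssim1$ for $|\arg z|\le3\pi/4$. The two resolvents therefore satisfy
\[
|R^+_z-R^-_z|(y_k,y_l)\lesssim M(|z|/M^2)^n
\]
on this whole sector, the bound being trivial for $|z|\gtrsim M^2$. Since $\sigma=1$, the covariance at lag $0$ is $\frac12R_0$, and at lag $t>0$ it is $\frac12R_0-\frac1{4\pi\ii}\int_{\mathcal K_{1/t}}\e^{zt}R_z\,dz/z$. So the entries of the two covariance matrices of the data differ by $O(M(N/M^2)^n)$.

It remains to bound their eigenvalues from below. Let $\psi$ be a smooth bump that equals one at a given grid point, vanishes at all others, and is supported where $\vt=1$. Then
\[
\Cov\Big(X_t(y),\int(\partial_t-\partial_y^2)\psi\,dW\Big)=\psi(t,y).
\]
By the Cauchy--Schwarz inequality, the smallest eigenvalue is at least $(MN)^{-C}$ with an absolute exponent $C$. As $M\ge N^{1/2+\eps}$, the bound \eqref{eq:DMR} tends to zero if $n=n(\eps)$ is large. The two diffusivities differ by an amount of order $M^{-\beta}$ at some point of $E$, which finishes the proof.
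\end{proof}

\subsection{Proofs for Section \ref{sec:prop}}

\begin{proof}[Proof of Lemma \ref{lem:F}]
Insert Lemma \ref{lem:green} into the definitions of $F_\omega$ and $f_\omega$, and use
\[
\int\e^{-c\kappa(|y-u|+|y'-u|)}du\lesssim\kappa^{-1}\e^{-c\kappa|y-y'|/2}.
\]
In (ii), the difference of the two volatilities only enters for $|u-x|\ge D$. The bound on $\partial_\omega f_\omega$ follows from Cauchy's estimate on the discs $|z\mp\ii\omega|\le|\omega|/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:line}]
(i) On a bounded interval $I$, the covariance of $X_0$ is $\sigma^2R_0/2$, that of a time-changed Brownian bridge. Thus
\[
\mathcal C(\phi)=\frac12\int\rho\phi^2-\frac{(\int\rho\phi)^2}{2\int_I\rho}.
\]
Let $I\uparrow\R$ and use \eqref{eq:Cloc}.

(ii) Let $p_t(y)=(4\pi\vt t)^{-1/2}\e^{-y^2/(4\vt t)}$. By Plancherel's theorem, $\Phi(y,y')$ is the integral of $\sigma^2(\xi)$ against
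\[
\int_0^\infty p_t'(y-\xi)p_t'(y'-\xi)\,dt=\frac{(y-\xi)(y'-\xi)}{\pi\vt((y-\xi)^2+(y'-\xi)^2)^2}=\frac1{4\vt}\,\partial_v\frac v{\pi((u-\xi)^2+v^2)},
\]
where $u=(y+y')/2$ and $v=|y-y'|/2$.
\end{proof}

\appendix
\section{Bounds on Green functions}

Bounds of the following type for complex measurable coefficients, and their use in analytic perturbation arguments, are classical; see Auscher, McIntosh and Tchamitchian \cite{AMT}. We give the short one-dimensional proof. Kernels are extended by zero outside their intervals.

\begin{lem}\label{lem:green}
Let $\theta\in\U$, $|\arg z|\le3\pi/4$, $\kappa=|z|^{1/2}$ and $\kappa_I=\kappa+1/|I|>0$. Then $R_z(y,u)$ is analytic in $z$ and $\vt$, and:
\begin{enumerate}[(i)]
\item $\kappa_I|R_z(y,u)|+|\partial_yR_z(y,u)|\lesssim\e^{-c\kappa_I|y-u|}$.
\item If two configurations agree on $B=(x-D,x+D)$ and $|y-x|\le D/2$, then for all $u$
\[
\kappa|R_z-\tilde R_z|(y,u)+|\partial_yR_z-\partial_y\tilde R_z|(y,u)\lesssim\e^{-c\kappa(D+|u-x|)}.
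\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The values of $\vt$ and the number $z$ lie in a sector of opening at most $13\pi/16$. With Poincar\'e's inequality, the form $\mathfrak a(f,g)=\int(\vt f'\bar g'+zf\bar g)$ on $H^1_0(I)$ satisfies
\begin{equation}\label{eq:coercive}
|\mathfrak a(g,g)|\gtrsim\|g\|_\kappa^2:=\|g'\|_{L^2}^2+\kappa_I^2\|g\|_{L^2}^2\ge\kappa_I\|g\|_\infty^2 .
\end{equation}
The Lax--Milgram lemma and a Neumann series give existence and analyticity.

Let $f=R_z(\cdot,u)$, $\psi=\min(c\kappa_I|\cdot-u|,n)$ and $g=\e^\psi f$. Then
\[
\overline{g(u)}=\mathfrak a(f,\e^{2\psi}f)=\mathfrak a(g,g)+O(c\|g\|_\kappa^2).
\]
For small $c$, \eqref{eq:coercive} gives $\|g\|_\infty\lesssim1/\kappa_I$. Letting $n\to\infty$ proves the bound on $R_z$.

The flux $j=\vt f'$ satisfies $j'=zf$, apart from a unit jump at $u$. Let $E\subset I$ be an interval of length $1/\kappa_I$ containing $y$. The increment of $f$ over $E$ is $\int_Ej/\vt$, and $\mathrm{Re}(1/\vt)\gtrsim1$. Hence
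\begin{equation}\label{eq:flux}
|j(y)|\lesssim|E|^{-1}\sup_E|f|+\sup_E|j-j(y)|\lesssim\e^{-c\kappa_I|y-u|}.
\end{equation}

(ii) If $\kappa D\le4$, the claim follows from (i). Otherwise, note that $f=(R_z-\tilde R_z)(\cdot,u)$ solves the homogeneous equation on $B$. By Green's formula, $f(y)$ is a combination of the two boundary values of $f$, whose coefficients are the fluxes of the Green function of $B$ at the endpoints. For $|y-x|\le3D/4$, part (i) gives
\[
|f(y)|\lesssim\e^{-c\kappa D/4}\,\kappa^{-1}\e^{-c\kappa\,\mathrm{dist}(u,\partial B)}.
\]
Since $D+\mathrm{dist}(u,\partial B)\ge|u-x|$, this is the first bound. The second follows as in \eqref{eq:flux}, with $|E|=1/\kappa\le D/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} Altmeyer, R. and Rei\ss, M. (2021). Nonparametric estimation for linear SPDEs from local measurements. \emph{Ann. Appl. Probab.}, 31:1--38.

\bibitem{AMT} Auscher, P., McIntosh, A. and Tchamitchian, P. (1998). Heat kernels of second order complex elliptic operators and applications. \emph{J. Funct. Anal.}, 152:22--73.

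\bibitem{BT} Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Process. Appl.}, 130:3005--3052.

\bibitem{Ch} Chong, C. (2020). High-frequency analysis of parabolic stochastic PDEs. \emph{Ann. Statist.}, 48:1143--1167.

\bibitem{CH} Cialenco, I. and Huang, Y. (2020). A note on parameter estimation for discretely sampled SPDEs. \emph{Stoch. Dyn.}, 20:2050016.

\bibitem{DMR} Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem{HT} Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.}, 15:2716--2776. arXiv:1910.01004.

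\bibitem{HT2} Hildebrandt, F. and Trabs, M. (2023). Nonparametric calibration for stochastic reaction-diffusion equations based on discrete observations. \emph{Stochastic Process. Appl.}, 162:171--217.

\bibitem{HR} Huebner, M. and Rozovskii, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields}, 103:143--163.

\bibitem{IR} Ibragimov, I. A. and Rozanov, Y. A. (1978). \emph{Gaussian Random Processes}. Springer, New York.

\bibitem{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.

\bibitem{Ma} Mandache, N. (2001). Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems}, 17:1435--1444.

\bibitem{PR} Pasemann, G. and Rei\ss, M. (2024). Nonparametric diffusivity estimation for the stochastic heat equation from noisy observations. arXiv:2410.00677.

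\bibitem{RST} Rei\ss, M., Strauch, C. and Trottner, L. (2023). Change point estimation for a stochastic heat equation. arXiv:2307.10960.

\bibitem{Sp} Spohn, H. (1983). Long range correlations for stochastic lattice gases in a non-equilibrium steady state. \emph{J. Phys. A}, 16:4275--4291.

\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\end{thebibliography}
\end{document}
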